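# Fully Mergeable Coresets of Optimal Size for Metric Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

A *coreset* for $k$-median or $k$-means is a small weighted sample that preserves the cost of every solution up to a factor $1\pm\varepsilon$. A summary is *fully mergeable* (Agarwal et al., 2012) if summaries can be combined any number of times, in any pattern, with no increase in size or error. Agarwal et al. raised the question of such summaries for clustering. The usual remedy, merge-and-reduce, pays a factor polylogarithmic in the number of data points.

We show that in general metric spaces, mergeability costs only a constant factor. With $N$ candidate centers, our summary stores $O(k\varepsilon^{-2}\log(N/\varepsilon))$ points, which matches the lower bound for coresets built offline. The merged data sets may overlap, and the guarantee holds simultaneously for all merge patterns.

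The same summary gives coresets of size $\tilde O(kD/\varepsilon^2)$ in doubling dimension $D$ and $\tilde O(k/\varepsilon^4)$ in Euclidean space. In any metric space, it gives a constant-factor approximation from $O(k\log k)$ points. None of these bounds depends on the number of data points, the number of merges, or the aspect ratio.

## 1 Introduction

Center-based clustering is a basic task of unsupervised learning. Given a data set $P$ in a metric space, the *$(k,z)$-clustering* problem asks for a set $C$ of $k$ centers that minimizes $\sum_{x\in P}d(x,C)^z$. The cases $z=1$ and $z=2$ are $k$-median and $k$-means. An *$\varepsilon$-coreset* is a weighted subset of $P$ on which every $C$ has its true cost, up to a factor $1\pm\varepsilon$. When all the data is available at once, the best possible coreset size is well understood (see Section 1.1).

We study coresets for data that is never in one place. Each site summarizes its own part, and the summaries are combined in an order that the algorithm does not control. The union of coresets of disjoint sets is again a coreset, but it is twice as large. Compressing it adds error, and these errors accumulate.

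Agarwal et al. [1] called a summary *fully mergeable* if neither its size nor its error grows under arbitrary merges. They gave such summaries for heavy hitters and quantiles, and asked which other problems admit them. One of their examples was $k$-median, where the merge of Guha et al. [20] loses a constant factor each time it is applied. We settle the sharp form of this question for general metrics: a fully mergeable coreset can be as small, up to a constant factor, as an offline one.

**Overlapping data.** In replicated storage and in gossip protocols, the same record may reach a site along several routes. It should still be counted once. For counting distinct elements, this is achieved by giving each record a random label and keeping the smallest labels. Our summary extends that scheme to clustering: it compares the label of a record only with the labels of nearby records.

### 1.1 Related Work

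Here $z\in\{1,2\}$, $n$ is the number of data points, and $N$ is the number of candidate centers.

**Offline coresets.** Feldman and Langberg [19] obtained size $O(k\varepsilon^{-2}\log N)$ for metric $k$-median. Cohen-Addad, Saulpic and Schwiegelshohn [15] reached this bound for $k$-means up to logarithmic factors in $1/\varepsilon$, and obtained $\tilde O(kD/\varepsilon^2)$ in doubling dimension $D$. Cohen-Addad et al. [14] proved the lower bounds $\Omega(k\varepsilon^{-2}\log N)$ and $\Omega(kD/\varepsilon^2)$ for sufficiently large $N$ and $D$. For Euclidean $k$-means, $\tilde O(k\varepsilon^{-2}\min\{\sqrt k,\varepsilon^{-2}\})$ points suffice (see [4]), and $\Omega(k/\varepsilon^4)$ are needed when $k=\Omega(\varepsilon^{-4})$ [22].

**Streaming.** A stream is the special case in which one side of every merge is a single point. Constant-factor algorithms were given in [10, 8], the latter storing $O(k\log n)$ points. Lang [23] obtained $O(k)$ points for streams in random order. Braverman, Feldman, Lang and Rus [6] maintain a metric coreset with $O(k\varepsilon^{-2}\log k\log n)$ points. In Euclidean space, the dependence on $n$ was reduced and then removed in [17, 16]. These analyses do not cover repeated merges of two large summaries.

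**Mergeable summaries.** Merge-and-reduce [21] can be applied to any merge tree on disjoint inputs. Its standard analysis multiplies the coreset size by $\log^3 n$. Linear sketches for points in a grid $[\Delta]^m$ are mergeable, at the price of factors polynomial in $m$ and $\log\Delta$ [7]. The distributed construction of Balcan, Ehrlich and Liang [3] avoids the accumulation of error, but its coreset grows with the number of sites.

The closest earlier idea is Cohen's *multi-objective sampling* [11], studied for clustering in [12]. It takes a union of samples, one for each solution, drawn with shared randomness. This union is mergeable and estimates the cost of each fixed solution. A union bound over solutions turns it into a coreset whose size is quadratic in $k$.

### 1.2 Our Contributions

We give a single summary, consisting of at most $M$ labelled input points and one real number. Merging and decoding are deterministic and take time polynomial in $M$. The following bounds are for $k$-median and $k$-means. The theorems treat every fixed $z\ge1$.

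**Coresets in general metrics.** For failure probability $\delta$, size $M=O(k\varepsilon^{-2}\log\frac{N}{\varepsilon\delta})$ suffices (Theorem 3). For constant $\delta$ and large $N$, this is optimal by [14]. To our knowledge, no earlier mergeable construction was within a constant factor of the offline bound. On streams, with the input points as candidate centers, it also removes the factor $\log k$ from [6].

**Doubling, Euclidean and arbitrary metrics.** We obtain coresets of size $\tilde O(kD/\varepsilon^2)$ and $\tilde O(k/\varepsilon^4)$ in the first two settings (Theorem 4). In every metric space, $O(k\log(k/\delta))$ points give a constant-factor approximation (Theorem 5).

**Techniques.** We do not track the error of individual merges. Instead, we show that every merge pattern preserves a certain independent sample of the final data set. The decoder recovers this sample and its weights approximately.

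Several ingredients are borrowed. Persistent random labels, and weights read from order statistics, come from bottom-$k$ and priority sampling [13, 18]; persistent labels are also used in [6]. Lemma 1 views the records as balls of random radius, as is implicit in Meyerson's rule [25]. It then charges balls to the points that pierce them, as in analyses of online piercing [9, 5]. Our sampling probabilities are based on the radii of Mettu and Plaxton [24] (see also [2]). Section 4 adapts the cost decompositions and the symmetrization used for offline coresets [19, 15, 4].

## 2 Notation and Preliminaries

Fix $z\ge1$ and put $\bar z=\max\{2,z\}$. All hidden constants depend only on $z$. We write $s_+=\max\{s,0\}$. The $j$th smallest element of a multiset with fewer than $j$ elements is $\infty$. Distances and labels are treated as real numbers.

**Clustering.** Let $(\mathcal X,d)$ be a metric space. A *record* has an identity and a location in $\mathcal X$, and different records may share a location. Let $P$ be a finite nonempty set of records. The set $\mathcal F\subseteq\mathcal X$ of candidate centers is either finite or all of $\mathcal X$. A *solution* is a nonempty set $C\subseteq\mathcal F$ with $|C|\le k$. For $w:P\to[0,\infty)$, let
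$$\mathrm{cost}_w(C)=\sum_{x\in P}w(x)\,d(x,C)^z .$$
We omit $w$ when $w\equiv1$. The function $w$ is an *$\varepsilon$-coreset* if $|\mathrm{cost}_w(C)-\mathrm{cost}(C)|\le\varepsilon\,\mathrm{cost}(C)$ for every solution $C$.

Let $\mathsf{OPT}$ be the infimum of $\mathrm{cost}(C)$. For the analysis, fix a solution $C^*$ whose cost $\Gamma$ is at most $2\,\mathsf{OPT}$.

**Merge histories.** A *merge history* for $P$ starts from summaries of single records. It repeatedly merges two summaries already built, and ends with a summary whose underlying set is $P$. A summary may be used more than once, and the underlying sets may overlap.

**Tools.** Let $X$ be a sum of independent indicators, and let $0<\eta\le1$. The Chernoff bounds state that $\Pr[X\ge(1+\eta)\mu]\le e^{-\eta^2\mu/3}$ if $\mathbb EX\le\mu$, and that $\Pr[X\le(1-\eta)\mu]\le e^{-\eta^2\mu/2}$ if $\mathbb EX\ge\mu$. We also use the inequalities of Bernstein and Doob. The next theorem is needed only in Euclidean space.

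**Theorem 1 (Terminal embedding [26]).** *For every $\varepsilon\in(0,1)$ and every finite set $T$ of at least two points of a Euclidean space, there is a map $\pi$ from that space to $\mathbb R^m$, with $m=O(\varepsilon^{-2}\log|T|)$, such that*
$$\|p-c\|\le\|\pi(p)-\pi(c)\|\le(1+\varepsilon)\|p-c\|$$
*for all $p\in T$ and all points $c$ of the space.*

## 3 The Mergeable Summary

Section 3.1 describes the algorithm, and Section 3.2 bounds the scale that it can reach. Section 3.3 shows that its output is close to an independent sample, whatever the history.

### 3.1 Merging and Decoding

**Parameters.** Let $\varepsilon\in(0,1/10]$, $\delta\in(0,1/2)$ and $\gamma=1+\varepsilon$. Throughout, $t$ is an integer with
$$t\ge c_0\,\varepsilon^{-2}\log\frac{k}{\varepsilon\delta},\tag{1}$$
where $c_0$ is a sufficiently large constant. Put
$$\tau=\lceil2\cdot4^zt\rceil,\qquad M=2k\tau=\Theta(kt).$$
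By taking $c_0$ large, we can make any quantity of the form $O(M/\varepsilon)e^{-\Omega(\varepsilon^2t)}$ at most $\delta/100$. We call a probability of this form *negligible*.

**Labels.** Each record $x$ has an independent uniform number $u_x\in(0,1)$. Its *label* is $\rho_x=u_x^{1/z}$. Labels are distinct almost surely. All copies of a record carry the same label, obtained for example by applying a shared random function to its identity. For disjoint inputs, no shared randomness is needed. The set $P$ is fixed before the labels are drawn, but the history may depend on them.

**Scores.** For $x\in S\subseteq P$, define
$$\kappa_S(x)=\frac4{\rho_x}\cdot\Big(\text{the $\tau$th smallest of } d(x,y),\ y\in S,\ \rho_y<\rho_x\Big).$$
Adding records to $S$ can only decrease this score.

**Thresholds.** For $\lambda\in[0,\infty]$, write $d_\lambda=d/\lambda$, with $0/0=0$. Each $d_\lambda$ satisfies the triangle inequality. Define
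$$h_{S,\lambda}(x)=\min\Big\{1,\ \text{the $t$th smallest of }\rho_y+d_\lambda(x,y),\ y\in S\Big\}.$$

**Algorithm.** A summary is a pair $(S,\lambda)$, where $S$ is a set of at most $M$ labelled records and $\lambda\ge0$ is its *scale*. The summary of a single record $x$ is $(\{x\},0)$.

> **Merge**$\big((S_1,\lambda_1),(S_2,\lambda_2)\big)$
> 1. Set $S\leftarrow S_1\cup S_2$ and $\lambda\leftarrow\max\{\lambda_1,\lambda_2\}$.
> 2. While $|S|>M$: choose $x\in S$ with minimum score, set $\lambda\leftarrow\max\{\lambda,\kappa_S(x)\}$, and delete $x$ from $S$.
> 3. Return $(S,\lambda)$.
>
> **Decode**$(S,\lambda)$
> 1. Give weight $h_{S,\lambda}(x)^{-z}$ to each $x\in S$ with $\rho_x\le h_{S,\lambda}(x)$.
> 2. Give weight zero to all other records.

The minimum score is finite because $M\ge\tau$. One deletion, or one decoding, takes $O(M^2)$ distance evaluations and arithmetic operations, and $O(M)$ working space.

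### 3.2 Bounding the Scale

**Observation 1.** *If a history for $P$ produces $(S,\lambda)$, then $S$ contains every $x\in P$ with $\kappa_P(x)>\lambda$.*

Indeed, a missing record $x$ was deleted from some $S'\subseteq P$ on the way to the final summary. Scales never decrease, so $\kappa_P(x)\le\kappa_{S'}(x)\le\lambda$.

Define
$$\lambda^*=8\,(4\Gamma/M)^{1/z}.$$

**Lemma 1.** *Except with probability $e^{-M/12}$, every history for $P$ produces a scale $\lambda\le\lambda^*$.*

*Proof.* Give each record $x$ the closed ball of radius $\lambda^*\rho_x/8$ around its location. If $\Gamma=0$, then $C^*$ pierces every ball. Otherwise, $C^*$ misses the ball of $x$ with probability at most $(8d(x,C^*)/\lambda^*)^z$. These bounds sum to $M/4$. Hence, except with probability $e^{-M/12}$, at most $M/2$ balls are unpierced.

Assume this, and let $S$ be any subset of $P$ with $|S|>M$. More than $k\tau$ of its balls are pierced, so some center pierces $\tau+1$ of them. Among these, let $x$ have the largest label. Each of the other $\tau$ records $y$ satisfies
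$$d(x,y)\le\lambda^*(\rho_x+\rho_y)/8\le\lambda^*\rho_x/4 .$$
Thus $\kappa_S(x)\le\lambda^*$, and no deletion raises the scale above $\lambda^*$. ∎

### 3.3 Recovering an Independent Sample

Write $h_\lambda=h_{P,\lambda}$ and $A_\lambda=\{x\in P:\rho_x\le h_\lambda(x)\}$. The sets $A_\lambda$ shrink as $\lambda$ grows. A record $x$ lies outside $A_\lambda$ exactly when at least $t$ records $y$ satisfy $\rho_y+d_\lambda(x,y)<\rho_x$.

**Lemma 2.** *If $A_\lambda\subseteq S\subseteq P$, then $h_{S,\lambda}=h_\lambda$. In particular, Decode$(S,\lambda)$ returns $A_\lambda$ with weights $h_\lambda^{-z}$.*

*Proof.* We always have $h_{S,\lambda}\ge h_\lambda$, so it suffices to consider $x$ with $h_\lambda(x)<1$. At least $t$ records $y$ satisfy $\rho_y+d_\lambda(x,y)\le h_\lambda(x)$. Suppose that one such $y$ is outside $A_\lambda$. Then there are $t$ records $y'$ with
$$\rho_{y'}+d_\lambda(x,y')\le\rho_{y'}+d_\lambda(y,y')+d_\lambda(x,y)<\rho_y+d_\lambda(x,y)\le h_\lambda(x).$$
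This contradicts the definition of $h_\lambda(x)$. Hence all these records $y$ lie in $S$, and $h_{S,\lambda}(x)\le h_\lambda(x)$. ∎

**Ideal thresholds.** For $x\in P$ and $\theta\ge0$, let
$$\nu_\lambda(x,\theta)=\big|\{y\in P:\rho_y+d_\lambda(x,y)\le\theta\}\big|,\qquad m_\lambda(x,\theta)=\sum_{y\in P}\big(\theta-d_\lambda(x,y)\big)_+^z .$$
Both are nondecreasing in $\lambda$, and $m_\lambda$ is continuous in $\lambda\in[0,\infty]$. If $\theta\le1$ and we condition on $\rho_x$, then $\nu_\lambda(x,\theta)$ is a sum of independent indicators whose mean is within $1$ of $m_\lambda(x,\theta)$. Also,
$$m_\lambda(x,s\theta)\ge s^z\,m_\lambda(x,\theta)\qquad(s\ge1).\tag{2}$$

Let $H_\lambda(x)>0$ be the unique solution of $m_\lambda(x,H_\lambda(x))=t$. It does not depend on the labels, and it is continuous and nonincreasing in $\lambda$. Define two families of independent samples by
$$q^\pm_\lambda(x)=\min\{1,\gamma^{\pm2}H_\lambda(x)\}^z,\qquad w^\pm_\lambda(x)=\frac{\mathbf 1[u_x\le q^\pm_\lambda(x)]}{q^\pm_\lambda(x)} .$$

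**Theorem 2.** *With probability at least $1-\delta/2$, the following holds for every history for $P$. The final scale satisfies $\lambda\le\lambda^*$, and the decoded weights $w$ satisfy*
$$\gamma^{-4z}\,w^-_\lambda(x)\le w(x)\le\gamma^{4z}\,w^+_\lambda(x)\qquad\text{for all }x\in P.$$

*Proof.* Let $F(\lambda)=\sum_{x\in P}\min\{1,H_\lambda(x)\}^z$. This function is continuous and nonincreasing, and $F(\infty)\le t<2M$. If $F(0)\le2M$, put $\lambda_0=0$. Otherwise, choose $\lambda_0>0$ with $F(\lambda_0)=2M$. Let
$$G(x)=\min\{1,H_{\lambda_0}(x)\},\qquad W=\{x\in P:\rho_x\le2G(x)\}.$$
Then $\sum_xG(x)^z\le2M$ and $\mathbb E|W|\le2^{z+1}M$. We show that each of the following four claims fails with negligible probability.

**Claim 1.** *If $\lambda_0>0$, then $|W|>M$.*

*Proof.* The number of records with $\rho_x\le G(x)$ has mean $2M$. It is at most $M$ with probability at most $e^{-M/4}$. ∎

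**Claim 2.** *If $x\in W$, $\lambda\in[0,\infty)$ and $\rho_x\le2H_\lambda(x)$, then $\kappa_P(x)>\lambda$.*

*Proof.* Condition on a value of $\rho_x$ with $x\in W$. Consider the sets $\{y\in P:d(x,y)\le\lambda\rho_x/4\}$ for all $\lambda$ with $\rho_x\le2H_\lambda(x)$. They are nested subsets of a finite set, so there is a largest one, $R$. For its value of $\lambda$,
$$t\ge m_\lambda(x,\rho_x/2)\ge|R|(\rho_x/4)^z .$$
Thus the expected number of labels below $\rho_x$ in $R$ is at most $4^zt$. It reaches $\tau$ with probability at most $e^{-t}$. If it does not, then $\kappa_P(x)>\lambda$ for all the scales considered. Summing over $x$ bounds the failure probability by $e^{-t}\,\mathbb E|W|$. ∎

**Claim 3.** *$A_{\lambda_0}\subseteq W$.*

*Proof.* If $x\notin W$, then $G(x)=H_{\lambda_0}(x)$ and $u_x=sG(x)^z$ for some $s>2$. Condition on this value. By (2), the number of records $y\ne x$ with $\rho_y+d_{\lambda_0}(x,y)<\rho_x$ has mean at least $st-1\ge3st/4$. It is below $t$ with probability at most $e^{-st/24}$. Therefore
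$$\Pr[x\in A_{\lambda_0}\setminus W]\le G(x)^z\int_2^\infty e^{-st/24}\,ds\le G(x)^ze^{-t/12}.$$
The sum over $x$ is at most $2Me^{-t/12}$. ∎

Let $\Theta=\{1,\gamma^{-1},\gamma^{-2},\dots\}$. Call a pair $(x,\theta)\in P\times\Theta$ *relevant* if $\rho_x/4\le\theta\le2G(x)$.

**Claim 4.** *For every relevant pair and every $\lambda\in[0,\infty]$,*
$$\theta\le H_\lambda(x)/\gamma\ \Longrightarrow\ h_\lambda(x)\ge\theta,\qquad\theta\ge\gamma H_\lambda(x)\ \Longrightarrow\ h_\lambda(x)\le\theta .$$

*Proof.* By (2), it suffices to prove that $m_\lambda(x,\theta)\le t/\gamma$ implies $\nu_\lambda(x,\theta)<t$, and that $m_\lambda(x,\theta)\ge\gamma t$ implies $\nu_\lambda(x,\theta)\ge t$. By monotonicity, we only need to check the largest $\lambda$ satisfying the first hypothesis and the smallest $\lambda$ satisfying the second, when these exist. These two values do not depend on the labels. Conditioned on $\rho_x$, each check fails with probability $e^{-\Omega(\varepsilon^2t)}$, by the Chernoff bounds and (1).

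The expected number of relevant pairs is at most
$$\sum_{x\in P}\ \sum_{\theta\in\Theta,\ \theta\le2G(x)}(4\theta)^z\le\sum_{x\in P}\frac{(8G(x))^z}{1-1/\gamma}=O(M/\varepsilon).$$
Relevance depends only on $\rho_x$, so the failure probability is negligible. ∎

Assume that Lemma 1 and the four claims hold, and let $(S,\lambda)$ be the result of any history. Then $\lambda\le\lambda^*$. We also have $\lambda\ge\lambda_0$. Otherwise, Claim 2 at scale $\lambda_0$ and Observation 1 would give $W\subseteq S$, contradicting Claim 1.

Next, we show that every $x\in A_\lambda$ satisfies $\rho_x\le2H_\lambda(x)$. By Claim 3, $x\in W$. Choose $\theta\in\Theta\cap[\rho_x/\gamma,\rho_x)$, so that $(x,\theta)$ is relevant. If $\rho_x>2H_\lambda(x)$, then $\theta\ge\gamma H_\lambda(x)$ because $\gamma^2\le2$. Claim 4 then gives $h_\lambda(x)\le\theta<\rho_x$, a contradiction.

Claim 2 and Observation 1 now yield $A_\lambda\subseteq S$. By Lemma 2,
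$$w(x)=\mathbf 1[u_x\le h_\lambda(x)^z]\,/\,h_\lambda(x)^z .$$

Fix $x$ and write $H=H_\lambda(x)$. If $\rho_x>2H$, all three weights in the theorem are zero. Suppose that $\rho_x\le2H$.

- Let $\theta$ be the largest element of $\Theta$ not exceeding $H/\gamma$. Then $\theta\ge\min\{1,H/\gamma^2\}$, and $(x,\theta)$ is relevant. By Claim 4, $h_\lambda(x)^z\ge q^-_\lambda(x)$.
- If $\gamma^2H<1$, choose $\theta\in\Theta\cap[\gamma H,\gamma^2H)$. This pair is also relevant, so $h_\lambda(x)^z\le q^+_\lambda(x)$. If $\gamma^2H\ge1$, the same inequality is trivial.

Thus $q^-_\lambda(x)\le h_\lambda(x)^z\le q^+_\lambda(x)\le\gamma^{4z}q^-_\lambda(x)$, which gives the stated bounds on $w(x)$. ∎

## 4 Coresets from the Summary

By Theorem 2, it remains to analyze the samples $w^\pm_\lambda$, simultaneously for all $\lambda\le\lambda^*$. Section 4.1 collects the common ingredients. Section 4.2 proves the coreset bounds, and Section 4.3 treats arbitrary metrics.

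### 4.1 Analysis of the Independent Samples

Fix one of the two signs and drop it from the notation. Write $H=H_{\lambda^*}$, $q=q_{\lambda^*}$, $\bar d=d_{\lambda^*}$ and $\xi_\lambda=w_\lambda-1$. We have $q\le(2H)^z$, and $q(x)\ge(H(x)/2)^z$ whenever $q(x)<1$.

**Construction of a partition.** Scan the records in nondecreasing order of $H$. Make $x$ a *leader* unless an earlier leader $o$ has $\bar d(x,o)\le2H(x)$. The *core* of a leader $o$ is $\{y\in P:\bar d(o,y)\le H(o)\}$. Distinct leaders have disjoint cores.

Assign each core to its leader, and assign every remaining record to a leader that prevented its selection. Let $o(x)$ be the leader of $x$, and put $a_x=d(x,o(x))$. Let $P_o$ be the set of records assigned to $o$, and put $n_o=|P_o|$. This partition is used only in the analysis.

**Lemma 3.** *There are $O(k)$ leaders, $\sum_xH(x)^z=O(M)$, and $\sum_xa_x^z=O(\Gamma)$. Moreover, if $q(x)<1$, then*
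$$\frac1{q(x)}\le\frac{4^z\,n_{o(x)}}t,\qquad\frac{a_x^z}{q(x)}=O(\Gamma/M).\tag{3}$$

*Proof.* Let $x$ be in the core of $o$, and suppose that $H(x)<H(o)/2$. Some leader $o'$, possibly $x$ itself, has $H(o')\le H(x)$ and $\bar d(x,o')\le2H(x)$. Then $o'$ precedes $o$ and $\bar d(o,o')<2H(o)$, which is impossible. It follows that every record, whether in a core or not, satisfies
$$H(x)\ge H(o(x))/2,\qquad a_x\le2\lambda^*H(x).$$
Only the core contributes to $m_{\lambda^*}(o,H(o))=t$, so $n_oH(o)^z\ge t$. These inequalities give (3).

Now split $P$ according to the nearest center of $C^*$. Suppose that a cluster has $s$ records, and let $\beta^z$ be the average of $\bar d(\cdot,C^*)^z$ over it. At least half of its records have $\bar d(\cdot,C^*)\le2\beta$. By the definition of $H$, every $x$ in the cluster therefore satisfies
$$H(x)\le\bar d(x,C^*)+2\beta+(2t/s)^{1/z}.$$
Since $\sum_x\bar d(x,C^*)^z\le M$, we get $\sum_xH(x)^z=O(M+kt)=O(M)$. Hence $\sum_xa_x^z=O((\lambda^*)^zM)=O(\Gamma)$. Finally, each $P_o$ contributes at least $t/2^z$ to $\sum_xH(x)^z$, so there are $O(M/t)=O(k)$ leaders. ∎

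**Lemma 4.** *The vectors $\xi_\lambda$, for $0\le\lambda\le\lambda^*$, form a mean-zero martingale. Let $g:P\to\mathbb R$ satisfy $|g(x)|/q(x)\le R$ whenever $q(x)<1$, and $\sum_{q(x)<1}g(x)^2/q(x)\le V$. Then, for $s>0$,*
$$\Pr\Big[\sup_{\lambda\le\lambda^*}\Big|\sum_x\xi_\lambda(x)g(x)\Big|>s\Big]\le2\exp\Big(-\frac{s^2}{2V+Rs}\Big).$$

*Proof.* Condition on the samples at all scales up to $\lambda$, and let $\lambda'\ge\lambda$. A record absent at $\lambda$ is absent at $\lambda'$. For a record present at $\lambda$, the number $u_x$ is uniform in $(0,q_\lambda(x))$, so its expected weight at $\lambda'$ is $1/q_\lambda(x)$. This proves the martingale property. The paths are left-continuous, so suprema may be taken over a countable dense set of scales.

At $\lambda^*$, the terms $\xi_{\lambda^*}(x)g(x)$ are independent, centered and bounded by $R$ in absolute value. Their total variance is at most $V$. Apply Doob's inequality to the exponential of the martingale, and then Bernstein's bound on the exponential moment at $\lambda^*$. ∎

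**Decomposition of the cost.** For a solution $C$, put $b_C(x)=a_x+d(o(x),C)$. Since $b_C(x)\le2a_x+d(x,C)$ and $\Gamma\le2\,\mathrm{cost}(C)$, Lemma 3 gives
$$\sum_xb_C(x)^z=O(\mathrm{cost}(C)).\tag{4}$$
Call $x$ *close* to $C$ if $a_x>\varepsilon\,b_C(x)$. Define
$$g_C(x)=\begin{cases}d(x,C)^z-d(o(x),C)^z,&\text{if $x$ is close to }C,\\0,&\text{otherwise.}\end{cases}$$
The two distances are at most $b_C(x)$ and differ by at most $a_x$. Their $z$th powers therefore differ by at most $z\,a_xb_C(x)^{z-1}$. Hence, for every $x$,
$$\big|d(x,C)^z-d(o(x),C)^z-g_C(x)\big|\le z\varepsilon\,b_C(x)^z.\tag{5}$$
A close record satisfies $1\le b_C(x)/a_x<1/\varepsilon$. Together with (3), this shows that whenever $q(x)<1$,
$$\frac{|g_C(x)|}{q(x)}=O\Big(\frac{\varepsilon^{1-z}\,\Gamma}M\Big),\qquad\frac{g_C(x)^2}{q(x)}=O\Big(\frac{\varepsilon^{2-\bar z}\,\Gamma}M\Big)\,b_C(x)^z.\tag{6}$$
For the second bound, we used $a^2b^{2z-2}=a^zb^z(b/a)^{z-2}$.

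**Lemma 5.** *Except with negligible probability, the following hold for all $\lambda\le\lambda^*$.*

*(a) $|w_\lambda(P_o)-n_o|\le\varepsilon n_o$ for every leader $o$, where $w_\lambda(P_o)$ is the total weight of $P_o$.*

*(b) $\sum_xw_\lambda(x)a_x^z=O(\Gamma)$.*

*(c) For every solution $C$,*
$$|\mathrm{cost}_{w_\lambda}(C)-\mathrm{cost}(C)|\le O(\varepsilon)\,\mathrm{cost}(C)+\Big|\sum_x\xi_\lambda(x)g_C(x)\Big| .$$

*Proof.* For (a), apply Lemma 4 to the indicator of $P_o$, with $R=4^zn_o/t$, $V=n_oR$ and $s=\varepsilon n_o$. The total failure probability is $O(k)e^{-\Omega(\varepsilon^2t)}$.

Part (b) is trivial if $\Gamma=0$. Otherwise, apply Lemma 4 to $a_x^z$, with $R=O(\Gamma/M)$, $V=O(\Gamma^2/M)$ and $s=\Gamma$. The failure probability is $2e^{-\Omega(M)}$.

Parts (a) and (b), with (4), give $\sum_xw_\lambda(x)b_C(x)^z=O(\mathrm{cost}(C))$. By (5), the left side of (c) is at most
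$$\sum_o|w_\lambda(P_o)-n_o|\,d(o,C)^z+z\varepsilon\sum_x(w_\lambda(x)+1)\,b_C(x)^z+\Big|\sum_x\xi_\lambda(x)g_C(x)\Big| .$$
The first two terms are $O(\varepsilon)\,\mathrm{cost}(C)$. ∎

If $\Gamma=0$, then every $a_x$ and every $g_C$ vanishes, so Lemma 5 already bounds the error. In Section 4.2 we may therefore assume that $\Gamma>0$.

### 4.2 Coresets in General Metrics

**Theorem 3.** *Suppose that there are $N\ge k$ candidate centers. There is a fully mergeable summary with*
$$M=O\Big(k\,\varepsilon^{-\bar z}\log\frac N{\varepsilon\delta}\Big)$$
*records that has the following property. For every $P$, with probability at least $1-\delta$, every merge history for $P$ decodes to an $\varepsilon$-coreset.*

*Proof.* Take $t=\lceil c\,\varepsilon^{-\bar z}\log\frac N{\varepsilon\delta}\rceil$ for a large constant $c$, so that (1) holds. Fix a sign and a solution $C$. Apply Lemma 4 to $g_C$ with $s=\varepsilon\,\mathrm{cost}(C)$. By (4) and (6), both $V$ and $Rs$ are $O(\varepsilon^{2-\bar z}\,\mathrm{cost}(C)^2/M)$. Therefore
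$$\Pr\Big[\sup_{\lambda\le\lambda^*}\Big|\sum_x\xi_\lambda(x)g_C(x)\Big|>\varepsilon\,\mathrm{cost}(C)\Big]\le2e^{-\Omega(\varepsilon^{\bar z}kt)} .$$
There are at most $N^k$ solutions and two signs, so the total failure probability is at most $\delta/4$.

Outside this event and the exceptional events of Lemma 5, all the samples $w^\pm_\lambda$ with $\lambda\le\lambda^*$ are $O(\varepsilon)$-coresets. Costs are monotone in the weights, and $\gamma^{\pm4z}=1\pm O(\varepsilon)$. By Theorem 2, every history therefore decodes to an $O(\varepsilon)$-coreset. The failure probabilities sum to less than $\delta$. Dividing $\varepsilon$ by a constant completes the proof. ∎

**Corollary 1.** *Let the records be stored, possibly with repetitions, at the nodes of a connected network. With probability at least $1-\delta$, both of the following protocols produce $\varepsilon$-coresets of $P$, and every message holds at most the $M$ records of Theorem 3.*

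1. *Merge along a rooted spanning tree. One message crosses each edge, and the root obtains the coreset.*
2. *In each round, let every node merge the summaries of its neighbors into its own. After a number of rounds equal to the diameter, every node has a coreset.*

*Proof.* Each final summary is the result of a merge history for $P$. ∎

#### 4.2.1 Generalization to Doubling and Euclidean Spaces

Now let $\mathcal F=\mathcal X$. The space has *doubling dimension* at most $D\ge1$ if every ball can be covered by $2^D$ balls of half the radius. The Euclidean space $\mathbb R^m$ has doubling dimension $O(m)$.

**Theorem 4.** *The conclusion of Theorem 3 holds, with probability at least $9/10$, for*

1. *$M=O\big(k\,\varepsilon^{-\bar z}(D\log\frac1\varepsilon+\log k)\big)$ in a space of doubling dimension $D$;*
2. *$M=O\big(k\,\varepsilon^{-\bar z-2}\log\frac1\varepsilon\log\frac k\varepsilon\big)$ in a Euclidean space of any dimension.*

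*Proof.* Take $\delta=1/20$, and take $t$ to be a large constant times the stated bound divided by $k$, rounded up. Then (1) holds. Fix a sign and let
$$\Psi_\lambda=\sup_C\frac{|\sum_x\xi_\lambda(x)g_C(x)|}{\mathrm{cost}(C)} .$$
This is a finite seminorm of $\xi_\lambda$, so it is a nonnegative submartingale. We will prove that $\mathbb E\Psi_{\lambda^*}=O(\varepsilon)$. Doob's inequality then gives $\sup_{\lambda\le\lambda^*}\Psi_\lambda=O(\varepsilon)$ with probability at least $99/100$, and the proof ends as in Theorem 3.

Write $w=w_{\lambda^*}$. Let $Q$ be the set of records with $w(x)>0$, $q(x)<1$ and $a_x>0$. By Lemma 3, $\mathbb E|Q|=O(M)$. Symmetrization with independent random signs $\sigma_x$ gives
$$\mathbb E\Psi_{\lambda^*}\le2\,\mathbb E\sup_C\frac{|\sum_{x\in Q}\sigma_xw(x)g_C(x)|}{\mathrm{cost}(C)} .\tag{7}$$

Put
$$Y=\max_o\frac{w(P_o)}{n_o}+\frac1\Gamma\sum_xw(x)a_x^z .$$
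By Lemma 4, the first term exceeds $1+s$ with probability $O(k)e^{-\Omega(st)}$ for $s\ge1$. The second term has mean $O(1)$. Hence $\mathbb EY=O(1)$. By (4), every solution satisfies
$$\sum_xw(x)b_C(x)^z=O(Y\,\mathrm{cost}(C)).\tag{8}$$

Condition on the sample. For $x\in Q$, $p\in\{x,o(x)\}$ and a center $c$, define
$$\ell_{x,p}(c)=\min\{a_x+d(p,c),\ 4a_x/\varepsilon\}.$$

**Claim 5.** *The centers can be divided into $J$ types so that, within a type, each $\ell_{x,p}$ varies by a factor of at most $\gamma^2$. In case 1, $\log(2J)=O(\log(2+|Q|)+D\log\frac1\varepsilon)$. In case 2, $\log(2J)=O(\varepsilon^{-2}\log\frac1\varepsilon\log(2+|Q|))$.*

*Proof.* We may assume that $Q$ is nonempty. In case 1, order $Q$ by nondecreasing $a_x$. For each $x\in Q$, partition the ball of radius $5a_x/\varepsilon$ around $x$ into $\varepsilon^{-O(D)}$ cells of diameter at most $\varepsilon a_x$. The type of $c$ consists of the first $x$ whose ball contains $c$, and the cell of that ball containing $c$. Centers in no ball form one more type, on which all the functions $\ell$ are truncated and hence constant.

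Consider a type belonging to $x$. For an earlier record $x'$, both functions $\ell_{x',p}$ equal $4a_{x'}/\varepsilon$ on this type. For any other record $x'$, they vary by at most $\varepsilon a_x\le\varepsilon a_{x'}$, and hence by a factor of at most $\gamma$.

In case 2, apply Theorem 1 to the locations of the records in $Q$ and of their leaders. Use the same construction in the image, keeping the numbers $a_x$. It still applies, because the images of $x$ and $o(x)$ are within $\gamma a_x\le a_x/\varepsilon$ of each other. The embedding changes each $\ell_{x,p}$ by a factor between $1$ and $\gamma$. ∎

List each solution as a $k$-tuple, repeating centers if necessary, and classify it by its tuple of types. There are at most $J^k$ classes. We show that two solutions $C,C'$ in the same class satisfy
$$|g_C(x)-g_{C'}(x)|=O(\varepsilon)\,b_C(x)^z\qquad(x\in Q).\tag{9}$$
If $x$ is close to neither, both terms vanish. Otherwise, one of the two solutions has $a_x+d(p,\cdot)\le2a_x/\varepsilon$ for both choices of $p$. Since $\gamma^2<2$, the minimum of $\ell_{x,p}$ over the other solution is not truncated either. Thus $|d(p,C)-d(p,C')|=O(\varepsilon)\,b_C(x)$ and $b_{C'}(x)=O(b_C(x))$. Now (5) gives (9).

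In each class, choose a representative $C'$ whose cost is at most twice the infimum over that class. By (8) and (9), the supremum in (7) is at most $O(\varepsilon Y)$ plus twice the maximum over the representatives. By (6) and (8), each representative satisfies
$$\sum_{x\in Q}\Big(\frac{w(x)g_{C'}(x)}{\mathrm{cost}(C')}\Big)^2=O\Big(\frac{Y\varepsilon^{2-\bar z}}M\Big).$$
For $L$ vectors $v$ of Euclidean norm at most $r$, the expected maximum of $|\sum_x\sigma_xv_x|$ is at most $r\sqrt{2\ln(2L)}$. Taking $L\le J^k$, averaging over the sample, and using the Cauchy–Schwarz inequality, we obtain
$$\mathbb E\Psi_{\lambda^*}=O\Big(\varepsilon+\sqrt{\varepsilon^{2-\bar z}\,\mathbb E[\log(2J)]\,/\,t}\,\Big).$$
By Jensen's inequality, $\mathbb E\log(2+|Q|)=O(\log(kt))$. Claim 5 and the choice of $t$ now make the right side $O(\varepsilon)$ in both cases. ∎

### 4.3 Constant-Factor Approximation in Arbitrary Metrics

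If a constant factor suffices, no assumption on the metric space is needed. Let $\mathcal F=\mathcal X$.

**Theorem 5.** *With $M=O(k\log(k/\delta))$, the following holds for every $P$ with probability at least $1-\delta$. For every merge history for $P$, every $\alpha$-approximate solution for the decoded weights has cost $O(\alpha)\,\mathsf{OPT}$ on $P$.*

*Proof.* Take $\varepsilon=1/10$ and the smallest $t$ satisfying (1). By Theorem 2 and parts (a) and (b) of Lemma 5, the decoded weights satisfy $w(P_o)=\Theta(n_o)$ for all leaders, and $\sum_xw(x)a_x^z=O(\Gamma)$. Hence, by (4),
$$\mathrm{cost}_w(C^*)\le\sum_xw(x)b_{C^*}(x)^z=O(\Gamma).$$
For any solution $C$, two applications of the triangle inequality give
$$\mathrm{cost}(C)=O\Big(\Gamma+\sum_on_o\,d(o,C)^z\Big)=O\Big(\Gamma+\sum_xw(x)\,d(o(x),C)^z\Big)=O(\Gamma+\mathrm{cost}_w(C)).$$
If $\mathrm{cost}_w(C)\le\alpha\,\mathrm{cost}_w(C^*)$, this is $O(\alpha\Gamma)$. ∎

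## 5 Conclusion

We gave fully mergeable coresets for $k$-median and $k$-means. Their size is optimal in general metrics, and optimal up to logarithmic factors in doubling metrics. Three questions remain.

First, our Euclidean bound matches the offline bound for $k$-means, up to logarithmic factors, when $k=\Omega(\varepsilon^{-4})$. It does not match the offline bounds for smaller $k$ or for $k$-median. Can the same summary attain them? Second, can the factor $\log k$ in Theorem 5 be removed while keeping full mergeability? Finally, our guarantee allows the merge history to depend on the labels, but it requires the data to be independent of them. It would be interesting to determine the optimal size when the data is also chosen adaptively.
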